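# A Short Proof of Tractability for Markovian Cross-Category Assortment Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A retailer who sells complementary product categories must choose their assortments jointly. El Housni, Sun, and Udwani (2025) model complementarity by Markovian transitions between categories. They prove that an optimal choice of assortments can be found in polynomial time when substitution within each category follows a Markov chain. Their proof imports its main ingredient: the existence and efficient computation of an assortment that is optimal for all arrival distributions. We give a short, self-contained proof of their theorem. One vector inequality shows both that such an assortment exists and that a simple deletion rule finds it. The two-category theorem then takes one line, and its extension to directed acyclic graphs takes one identity. The only outside result we use is that linear systems can be solved in polynomial time.

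## 1. Introduction

The cake mix a shopper picks affects which frosting she wants. A change to the assortment of mixes therefore shifts the demand for frostings, and the assortment of frostings determines how much each mix is worth to the retailer. This coupling can make joint assortment optimization NP-hard with only two categories (Ke and Wang 2022).

El Housni, Sun, and Udwani (2025), henceforth ESU, introduce a model in which the joint problem is tractable. Substitution within a category follows a Markov chain (MC), and the upstream purchase determines where the downstream chain starts. Their main result, Theorem 1, states that optimizing the downstream category first and the upstream category second gives an optimal pair of assortments in polynomial time. Their Theorem 5 extends this to categories arranged in a directed acyclic graph (DAG).

The difficulty in both theorems lies in an *invariance* property: under an MC model, one efficiently computable assortment is optimal for every arrival distribution. ESU obtain this property by citing Blanchet et al. (2016) and Désir et al. (2020). In this paper, we prove both theorems from the definition of the model, invariance included.

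### 1.1. Summary of Our Results

The theorems and algorithms below are known. Our contribution is their analysis, which has two parts.

**Invariance.** Start from the full assortment, and repeatedly delete a product whose price is less than the value of sending its customers one step further along the chain. For each initial state, let $d$ record how far the final assortment falls short of the best assortment for that state. We show directly that $0\le d\le \rho d$, where $\rho$ is the transition matrix, and this forces $d=0$ (Lemma 1). The argument needs no Bellman equation, linear program, or induction over iterations. It does not even need to know that deletions improve revenue.

**Assortment optimization.** Invariance is an inequality between vectors, and the two-category theorem follows by multiplying it by nonnegative matrices (Theorem 1). For a DAG, a single identity replaces the edge-allocated revenue decomposition and the backward induction in ESU's proof (Theorem 2). Lemma 1 allows any price for the no-purchase option, so no price-shifting lemma is needed.

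*Outline.* Section 2 states the model in matrix form. Section 3 contains the proofs, and Section 4 concludes.

### 1.2. Related Work

We review the existing routes to invariance and identify the ideas we borrow.

**Assortment optimization under the MC model.** Blanchet et al. (2016) characterize the optimal revenues by a fixed-point equation and compute its solution with a linear program. Feldman and Topaloglu (2017) argue through linear programming duality. Ma (2023) treats the problem as one of optimal stopping and appeals to dynamic programming theory. Désir et al. (2020) add products one at a time and adjust the remaining prices for externalities. Their analysis rests on a revenue decomposition that is carried through the iterations. Gallego and Lu (2021) show that forward and backward greedy heuristics are optimal.

**Optimal stopping.** Our deletion rule is policy iteration (Howard 1960), in the form known as the forward algorithm (Irle 2006, Miclo and Villeneuve 2021, Christensen et al. 2021). It is closely related to the algorithms of Chandrasekaran (1970) and Sonin (1999).

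The closest proof we know is that of Miclo and Villeneuve (2021, Section 3). They show by induction that the values of successive iterates increase, and deduce that the final value dominates the payoff. A separate verification step then gives optimality. They also observe, as Sonin does for his algorithm, that deleted states lie outside the optimal stopping region. We apply this observation to the pointwise maximum over assortments, for which it is immediate. One use of the standard maximum principle then finishes the proof, and the monotonicity argument disappears.

**Cross-category optimization.** The model and the backward algorithms are due to ESU, and adjusted prices appear earlier in Ke and Wang (2022). Our identity for DAGs is a form of the performance-difference identity for Markov decision processes (see, e.g., Kakade and Langford 2002).

## 2. Model

In this section, we restate ESU's model. Distributions are row vectors, prices are column vectors, and vector inequalities hold coordinatewise. For statements about running time, the data are rational. We use the fact that a nonsingular rational linear system can be solved in time polynomial in its encoding length (Edmonds 1967). In particular, its solution has polynomial encoding length.

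### 2.1. Choice Model with Two Categories

A category consists of a finite set $N$ of products, a no-purchase option $0$, and a stochastic matrix $\rho$ on $N^+=N\cup\{0\}$ with $\rho_{00}=1$. When $S\subseteq N$ is offered, a customer moves according to $\rho$ from her initial state and chooses the first option she meets in $S^+=S\cup\{0\}$. For this to define a choice for every assortment and initial state, including $S=\emptyset$, the chain must reach $0$ almost surely. Equivalently,

$$
\rho^t u\to u_0\mathbf 1\quad\text{as } t\to\infty,\qquad\text{for every } u\in\mathbb R^{N^+}. \tag{1}
$$

This condition is implicit in ESU's model. For completeness, Appendix A shows how to dispense with it.

Let $H(S)$ be the stochastic matrix whose $(j,k)$ entry is the probability that a customer starting at $j$ chooses $k$. For prices $p\in\mathbb R^{N^+}$, the vector $v(S)=H(S)p$ lists the expected revenue from each initial state. Conditioning on the first step gives

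$$
v_j(S)=\begin{cases}p_j, & j\in S^+,\\ (\rho\, v(S))_j, & j\notin S^+.\end{cases} \tag{2}
$$

An assortment $S^*$ is *invariant optimal* for $(\rho,p)$ if it is optimal for every distribution of the initial state. This means that $v(S)\le v(S^*)$ for all $S\subseteq N$.

Now consider two categories $A$ and $B$, with prices $r^A$ and $r^B$. The customer enters $A$ according to a distribution $\psi^A$. After choosing $i\in N_A^+$, she enters $B$ according to row $i$ of a stochastic matrix $\lambda$. The retailer selects $S_A\subseteq N_A$ and $S_B\subseteq N_B$ to maximize the expected revenue

$$
R(S_A,S_B)=\psi^A H_A(S_A)\bigl(r^A+\lambda H_B(S_B)\,r^B\bigr). \tag{3}
$$

### 2.2. Beyond Two Categories

In general, the categories are the nodes of a DAG. A root category $U$ has its own arrival distribution $\psi^U$. Each edge $(U,W)$ carries a stochastic matrix $\lambda^{U,W}$ and a weight $\omega_{U,W}\ge0$, and the weights entering each non-root category sum to one. Given the choices $i_U$ in the parents of $W$, the customer enters $W$ at state $\ell$ with probability $\sum_U\omega_{U,W}\lambda^{U,W}_{i_U,\ell}$.

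We index vectors and matrices by the disjoint union of the sets $N_U^+$. Let $r$ collect all prices, and let $\psi$ equal $\psi^U$ on each root $U$ and zero elsewhere. Let $\Lambda$ have block $\omega_{U,W}\lambda^{U,W}$ for each edge $(U,W)$ and zero blocks elsewhere. For assortments $\mathbf S=(S_U)_U$, let $H(\mathbf S)$ be block diagonal with blocks $H_U(S_U)$.

Let $y=y(\mathbf S)$ list the probability that each option is chosen. Averaging over the choices in the parent categories shows that the entry probabilities are $\psi+y\Lambda$. This uses only linearity of expectation, so those choices need not be independent. The choice probabilities and the expected revenue therefore satisfy

$$
y=(\psi+y\Lambda)H(\mathbf S),\qquad R(\mathbf S)=y\,r. \tag{4}
$$

## 3. Assortment Optimization

We first treat a single category, then two categories, and finally a general DAG.

### 3.1. Assortment Optimization for One Category

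The following procedure accepts arbitrary real prices, including a nonzero price $p_0$ for the no-purchase option.

> **Algorithm 1: Deletion.**
>
> **Input:** A transition matrix $\rho$ and prices $p$.
>
> 1. Set $S\leftarrow N$.
> 2. While some $j\in S$ has $p_j<(\rho\,v(S))_j$, delete one such $j$ from $S$.
>
> **Return:** $S^*=S$.

**Lemma 1.** *Algorithm 1 returns an invariant optimal assortment for $(\rho,p)$ in polynomial time.*

*Proof.* Let $g_j=\max_{S\subseteq N}v_j(S)$ for each $j\in N^+$. Put $v=v(S^*)$ and $d=g-v$, so that $d\ge0$ and $d_0=0$. We have $v\ge\rho v$: on $S^*$ this is the termination condition, and elsewhere equality holds by (2) and $\rho_{00}=1$.

We claim that $d\le\rho d$. Fix $j\in N^+$.

- If $g_j\le(\rho g)_j$, subtracting $v_j\ge(\rho v)_j$ gives $d_j\le(\rho d)_j$.
- Otherwise, $g_j>(\rho\,v(S))_j$ for every $S$. Applying (2) to an assortment that attains $g_j$ gives $g_j=p_j$. Hence $j$ is never deleted, and $d_j=0\le(\rho d)_j$.

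Iterating the claim and using (1), we get $0\le d\le\rho^t d\to0$. Thus $v(S^*)=g$, and $S^*$ is invariant optimal.

As for the running time, the algorithm solves the linear system (2) at most $|N|+1$ times. This system is nonsingular, because a solution $u$ of its homogeneous version has $u_0=0$ and $|u|\le\rho|u|$, and so vanishes by (1). ∎

### 3.2. Assortment Optimization for Two Categories

In our notation, ESU's Algorithm 1 reads as follows.

> **Algorithm 2: Two categories.**
>
> 1. Find an invariant optimal assortment $S_B^*$ for $(\rho^B,r^B)$.
> 2. Form the adjusted prices $r'=r^A+\lambda H_B(S_B^*)\,r^B$.
> 3. Find an assortment $S_A^*$ that maximizes $\psi^AH_A(S_A)\,r'$.
>
> **Return:** $(S_A^*,S_B^*)$.

**Theorem 1 (ESU, Theorem 1).** *For any MC models in categories $A$ and $B$, Algorithm 2 can be carried out in polynomial time. Its output maximizes (3), whichever assortments are selected in Steps 1 and 3.*

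*Proof.* Step 1 gives $H_B(S_B)r^B\le H_B(S_B^*)r^B$ for every $S_B$. Since $\psi^A$, $H_A(S_A)$, and $\lambda$ are nonnegative, every pair $(S_A,S_B)$ satisfies

$$
R(S_A,S_B)\;\le\;\psi^AH_A(S_A)\,r'\;\le\;\psi^AH_A(S_A^*)\,r'\;=\;R(S_A^*,S_B^*).
$$

By Lemma 1, Algorithm 1 performs each of Steps 1 and 3 in polynomial time. Step 2 takes one solution of (2) and one matrix–vector product. ∎

### 3.3. Assortment Optimization for a General DAG

The general algorithm visits every category after its children.

> **Algorithm 3: General DAG.**
>
> For each category $U$, in reverse topological order:
>
> 1. Form the adjusted prices $r'^{\,U}=r^U+\sum_{W\text{ child of }U}\omega_{U,W}\,\lambda^{U,W}H_W(S_W^*)\,r'^{\,W}$.
> 2. Find an invariant optimal assortment $S_U^*$ for $(\rho^U,r'^{\,U})$.
>
> **Return:** $\mathbf S^*=(S_U^*)_U$.

ESU's version subtracts the adjusted no-purchase price from all prices in Step 2. This does not change which assortments are invariant optimal, because the rows of $H_U(S_U)$ sum to one.

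**Theorem 2 (ESU, Theorem 5).** *For any DAG with an MC model in every category, Algorithm 3 can be carried out in polynomial time. Its output maximizes $R(\mathbf S)$, whichever assortments are selected in Step 2.*

*Proof.* Fix any $\mathbf S$, and write $y=y(\mathbf S)$, $H=H(\mathbf S)$, and $H^*=H(\mathbf S^*)$. Let $r'$ collect the adjusted prices. The two steps of the algorithm say that

$$
r'=r+\Lambda H^*r'\qquad\text{and}\qquad Hr'\le H^*r'.
$$

Using the first relation and then (4), we obtain

$$
R(\mathbf S)\;=\;y\,r'-y\Lambda H^*r'\;=\;\psi Hr'-y\Lambda\,(H^*-H)\,r'. \tag{5}
$$

The term $y\Lambda(H^*-H)r'$ is nonnegative, and it vanishes when $\mathbf S=\mathbf S^*$. Therefore $R(\mathbf S)\le\psi Hr'\le\psi H^*r'=R(\mathbf S^*)$.

For the running time, perform Step 2 with Algorithm 1. By Lemma 1, it suffices to check that the adjusted prices have polynomial encoding length, however deep the DAG is. The matrix $H^*$ has polynomial encoding length, because each column of each of its blocks solves (2) with a unit price vector. The vector $r'$ solves $(I-\Lambda H^*)r'=r$. By acyclicity, this system is triangular with unit diagonal when the categories are listed in topological order. Hence $r'$ has polynomial encoding length as well. ∎

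**Remark 1 (General choice models and constraints at the roots).** Identity (5) also covers a root $U$ with an arbitrary choice model $\phi_U$: take every row of $H_U(S_U)$ to be $\phi_U(\cdot,S_U)$. The columns of $\Lambda$ at root categories are zero, so neither $r'$ nor the last term of (5) involves the root assortments of $\mathbf S^*$. Hence

$$
R(\mathbf S)\le\sum_{U\text{ root}}\ \sum_{i\in S_U^+}\phi_U(i,S_U)\,r'^{\,U}_i,
$$

with equality when every non-root category $W$ offers $S_W^*$. Suppose prices are nonnegative and each root's inner sum is maximized within a factor $\alpha_U$, possibly under a cardinality constraint. The resulting assortments are then within a factor $\min_U\alpha_U$ of optimal. This is the guarantee in ESU's Theorem 2.

## 4. Conclusion

We have given a self-contained proof that unconstrained assortment optimization in ESU's model is solvable in polynomial time. Within a category, the proof rests on the inequality $0\le d\le\rho d$. Across categories, it uses only that choice probabilities are linear in the entry distribution, with nonnegative coefficients. The optimality arguments of Sections 3.2 and 3.3 therefore apply to any substitution model that has an invariant optimal assortment for every price vector.

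## Appendix A. Omitted Details in Section 2

If (1) fails, a customer may substitute forever, and the model does not specify her choice. We complete the model by counting such a customer as choosing $0$. We show that both theorems remain true under this convention.

Fix prices $p$. For each closed communicating class $C\neq\{0\}$ of $\rho$, let $j_C$ be a highest-priced product in $C$, and put $m_C=\max\{p_{j_C},p_0\}$. Obtain $\tilde\rho$ from $\rho$ by sending each $j_C$ directly to $0$. Then $\tilde\rho$ satisfies (1). Write $v$ and $\tilde v$ for the revenue vectors under $\rho$ and $\tilde\rho$, and let $S^*$ be the output of Algorithm 1 on $(\tilde\rho,p)$.

Under either chain, no assortment earns more than $m_C$ from a state of $C$, and one of $\{j_C\}$ and $\emptyset$ earns exactly $m_C$. By Lemma 1, $\tilde v(S^*)=m_C$ on $C$. So every product in $S^*\cap C$ has price $m_C$, and this set can be empty only if $m_C=p_0$. It follows that $v(S^*)=m_C$ on $C$ as well.

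Given any $S$, let $S'$ agree with $S^*$ on these classes and with $S$ elsewhere. The two chains coincide until one of the classes is entered. Conditioning on that entry gives

$$
v(S)\le v(S')=\tilde v(S')\le\tilde v(S^*)=v(S^*).
$$

Thus $S^*$ is invariant optimal for $(\rho,p)$, and its revenue vector is the same under both chains. The optimality arguments in Theorems 1 and 2 do not use (1). Their running-time arguments apply to the modified chains, which yield the same adjusted prices. ∎
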